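# Merging the $f$-SVD: A Threshold at Exponent Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The SVD of a union of data sets can be computed from the SVDs of its parts, along any merge tree and with no loss. We ask whether the same holds for the $f$-SVD, which Tukan, Maalouf and Feldman introduced as a generalization of the SVD to near-convex losses. We answer this for the $\ell_z$ loss on $n$ points in $\mathbb R^d$ and summaries of $\tilde O(d^2)$ bits.

For $2<z\le4$, we give a randomized summary that is merged by addition and attains the optimal offline distortion $d^{1/2-1/z}$ up to a factor $1+\varepsilon$. Coresets need about $d^{z/2+1}$ bits in this range. For $z>4$, the optimal distortion is $n^{1/4-1/z\pm o(1)}$. Without randomness it is $n^{1/2-1/z\pm o(1)}$ for every $z>2$, so one cannot do much better than ignoring the loss and merging ordinary SVDs. These exponents hold for $d^{\omega(1)}\le n\le 2^{d^{o(1)}}$. In contrast, a one-pass streaming algorithm loses only logarithmic factors in $n$. The positive result extends to all near-convex losses with $2<z\le4$, at an additional factor $O(\sqrt d)$.

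## 1 Introduction

Many learning problems ask for a query $x\in\mathbb R^d$ with small total loss $\sum_{p\in P}f(p,x)$ over a list $P$ of input points. Tukan, Maalouf and Feldman [18] call $f$ *near-convex* if it is within constant factors of $g^z+h^z$, with the following properties. The function $g(p,\cdot)\ge0$ is convex and positively homogeneous, $h$ is spread almost evenly over the points, and the unit level set of
$$G_P(x)=\Big(\sum_{p\in P}g(p,x)^z\Big)^{1/z}$$
is a centrally symmetric convex body. For $z<1$ they use exponent $1$ in this level set, so we assume $z\ge1$.

**The $f$-SVD.** The central tool of [18] replaces $G_P$ by a Euclidean norm $\|DV^Tx\|_2$, where $D$ is diagonal and $V$ is orthogonal. This factorization has $O(d^2)$ entries. It is a coarse sketch of the loss, and it supplies the sensitivity bounds from which a coreset is sampled. For the squared loss it is the usual SVD.

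**Merging.** One reason the SVD suits distributed data is that the matrices $VD^2V^T$ of the parts add up to that of the union. Machines can combine their results in any order, and no message ever grows. For other exponents, combining two Euclidean norms gives a norm that must be rounded again, and the errors compound along the tree. The streaming extension in [18] merges coresets instead, but for $z>2$ these are polynomially larger than the factorization.

### 1.1 Problem Statement

We ask: *can the $f$-SVD be merged like the SVD, using summaries of about its own size?*

**Definition 1 (Distortion).** A pair $(D,V)$ as above is an *$f$-SVD of $P$ with distortion $\alpha$* if
$$\|DV^Tx\|_2\le G_P(x)\le\alpha\|DV^Tx\|_2\qquad\text{for all }x\in\mathbb R^d .$$

We allow $D$ to be singular. Our main case is the *$\ell_z$ loss*, where $g(p,x)=|p^Tx|$ and $h=0$. We then write $G_z$ for $G_P$, and also allow $G_\infty(x)=\max_p|p^Tx|$. In order to count bits, we let an *input* be a list of at most $n$ points of $\mathbb Z^d$ with coordinates of absolute value at most $n^4$. Throughout, $n\ge3$.

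**Definition 2 (Mergeable summary, after [1]).** A *$b$-bit mergeable summary* consists of three procedures. Init maps a point to a string in $\{0,1\}^b$. Merge maps two such strings to one. Decode maps a string to a pair $(D,V)$.

Place an input at the leaves of a binary tree. Apply Init at the leaves, Merge at the internal nodes, and Decode at the root. The summary has *distortion $\alpha$* if, for every input and every tree, the output is an $f$-SVD with distortion $\alpha$. A *randomized* summary may use private and shared coins, and must succeed with probability at least $2/3$ for every input and tree.

## 2 Related Work

**Offline factorization.** Lewis [12] showed that the $\ell_z$ loss admits distortion $d^{|1/2-1/z|}$. The standard basis shows that this is optimal. Cohen and Peng [4] compute the Lewis ellipsoid for $z<4$ by a contracting iteration that reads all the points in each step.

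**Streaming.** For $2<z\le\infty$, Woodruff and Yasuda [19] obtain distortion $O((d\log n)^{1/2-1/z})$ in one deterministic pass with $\tilde O(d^2)$ bits. See also [14] for $z=\infty$. These algorithms absorb one point at a time, and give no rule for combining two states. General relations between streaming and merging were studied in [6].

**Merge-and-reduce.** The $\ell_z$ loss has coresets of $\tilde O(d^{\max\{1,z/2\}})$ points [3, 4]. This settles our question for $z\le2$, and uses $\tilde O(d^{z/2+1})$ bits for $z>2$. Cormode, Dickens and Woodruff [5] merge well-conditioned bases, with distortion $d^{O(1/\beta)}$ in space $O(n^\beta d)$. For $z>2$ and $\tilde O(d^2)$ bits, we know of no earlier mergeable summary with a better power of $n$ than the distortion $n^{1/2-1/z}$ of the ordinary SVD.

**Lower bounds.** Li, Wang and Woodruff [13] showed that, for $z>2$, approximating $G_z$ within a constant requires $\tilde\Omega(d^{z/2})$ bits for one query and $\tilde\Omega(d^{z/2+1})$ bits for all queries. Indyk, Mahabadi, Oveis Gharan and Rezaei [8] prove a lower bound for composable coresets by hiding the relevant direction among nearly orthogonal vectors. These works are the closest to our lower bound, and we reuse their idea of hiding a direction. They concern a single compression step, which cannot force a distortion that grows with $n$.

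## 3 Our contribution

We prove the following.

(i) For $2<z\le4$, the $\ell_z$ loss has a randomized mergeable summary of $\tilde O(d^2)$ bits with distortion $(1+\varepsilon)d^{1/2-1/z}$. For $z>4$, the same summary has distortion $(1+\varepsilon)d^{1/4}n^{1/4-1/z}$; see Theorem 7.

(ii) For $z>4$, this power of $n$ is optimal. For deterministic summaries and every $z>2$, the power $n^{1/2-1/z}$ of the ordinary SVD is optimal. The lower bounds extend to larger summaries and place no restriction on running time; see Theorem 8 and Corollary 9.

(iii) For $2<z\le4$, the summary gives sensitivity bounds of total $O(d^{z/2})$. It also extends to arbitrary near-convex losses with these exponents; see Section 6.

### 3.1 Novelty

**Running the Lewis iteration without the points.** We store a few matrices $M=\sum_p\xi_ppp^T$ with heavy-tailed random multipliers $\xi_p$, in the spirit of stable sketches [7]. By [13], they cannot determine the loss of all queries within a constant. We show that they still determine the Lewis ellipsoid. After $M$ is rescaled by the current ellipsoid, the expectation of $M^2(I+M^2)^{-1}$ is close to one step of the Cohen–Peng iteration.

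The proof uses the leave-one-out resolvent method of random matrix theory [15]. We take the multipliers from Lamperti's law [11], also known as a Boolean stable law [16], which makes the leave-one-out identity exact. The estimate is accurate only near a fixed point. We therefore lower a regularizer gradually and use fresh matrices in each step, as is done for graph sparsification in [10].

**From one hidden direction to a tree.** Our lower bound makes the losses at successive levels of the tree multiply. Each level has a secret sign vector. A random additive mask hides it from the nodes that must compress that level, and the final query cancels all the masks.

## 4 Preliminaries

**Notations.** We write $[K]=\{1,\dots,K\}$, and $\tilde O$ hides powers of $\log(nd)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_Q=(x^TQx)^{1/2}$. Scalar functions act on symmetric matrices through their eigenvalues. We put
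$$\phi(s)=\frac{s^2}{1+s^2}.$$
Complex powers use the principal branch. For positive definite $A,B$, the Thompson metric $\partial(A,B)$ is the least $s\ge0$ with $e^{-s}A\preceq B\preceq e^sA$.

For a working exponent $y\in(2,4)$, put $\gamma=y/2-1\in(0,1)$. The *Lewis map* of $P$ is
$$\Psi(Q)=\sum_{p\in P}(p^TQ^{-1}p)^\gamma\,pp^T,\qquad Q\succ0 .$$
Its fixed point defines the Lewis ellipsoid.

We use John's theorem [9]: for every seminorm $G$ on $\mathbb R^d$ there is a $d\times d$ matrix $B$ with $\|Bx\|\le G(x)\le\sqrt d\|Bx\|$. We also use the following inequality.

**Theorem 3 (Matrix Hoeffding, [17, Theorem 1.3]).** Let $X_1,\dots,X_r$ be independent symmetric $d\times d$ matrices with mean zero and $\|X_j\|\le1$. Then
$$\Pr\Big[\Big\|\frac1r\sum_jX_j\Big\|>s\Big]\le2d\,e^{-rs^2/8}.$$

## 5 Mergeable summaries for the $f$-SVD

All proofs appear in the appendices.

### 5.1 Estimating the Lewis map

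**Definition 4 (Multiplier).** Let $S,S'$ be independent positive stable variables with $\mathbb Ee^{-uS}=\mathbb Ee^{-uS'}=\exp(-u^{y/4})$ for $u\ge0$. A *multiplier* is $\xi=\pm\sqrt{S/S'}$, with an independent uniform sign.

**Lemma 5.** For every complex $\rho$ with $\operatorname{Re}\rho>0$ and every $s>0$,
$$\mathbb E\frac1{1+\mathrm i\xi\rho}=\frac1{1+\rho^{y/2}},\qquad\Pr[|\xi|>s]\le2s^{-y/2}.$$

The next estimate drives the algorithm. Its error depends on neither $n$ nor $d$.

**Lemma 6.** Let $a_1,\dots,a_n\in\mathbb R^d$, and let $\xi_1,\dots,\xi_n$ be independent multipliers. Put
$$M=\sum_l\xi_la_la_l^T,\qquad A=\sum_l\|a_l\|^{2\gamma}a_la_l^T .$$
Then $\|\mathbb E\phi(M)-A\|\le2\|A\|^{3/2}$.

### 5.2 The summary construction

Algorithm 1 stores the Gram matrix $\Sigma$ and $T$ batches of $r$ random matrices. The decoder starts from a large multiple of $\Sigma$. It uses one batch for each Lewis step, while it reduces the weight of $\Sigma$.

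---

**Algorithm 1: Mergeable-$f$-SVD$(z,\varepsilon,\delta)$**

**Parameters.** Set $\varepsilon_0=\varepsilon/10$, $\;y=\min\{z,\,4-\varepsilon_0/\ln n\}$, $\;\gamma=y/2-1$, and
$$\eta=\frac{(1-\gamma)\varepsilon_0}5,\qquad t=\Big(\frac\eta{18}\Big)^2,\qquad\mu=\frac{t\eta}{6n},\qquad\lambda_s=\frac{e^{-s\eta}}{\varepsilon_0},$$
$$T=\Big\lceil\frac1\eta\ln\frac{4n}{\varepsilon_0^2}\Big\rceil,\qquad r=\Big\lceil\frac{72}{(t\eta)^2}\ln\frac{4dT}\delta\Big\rceil .$$

**Init$(p)$.**

1. Draw independent multipliers $\xi_{s,j}$ for $0\le s<T$ and $j\in[r]$.
2. Replace by $0$ those whose absolute value exceeds $4nrT/\delta$. Round the others to the nearest multiple of $\mu$.
3. Return $\Sigma=pp^T$ and all the matrices $M_{s,j}=\xi_{s,j}pp^T$.

**Merge.**

4. Add corresponding matrices.

**Decode.**

5. Restrict all matrices to the range of $\Sigma$, and set $Q_0=\lambda_0\Sigma$.
6. For $s=0,\dots,T-1$, set
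$$Q_{s+1}=\lambda_s\Sigma+\frac1{rt}\sum_{j=1}^rQ_s^{1/2}\,\phi\big(t^{2/y}Q_s^{-1/2}M_{s,j}Q_s^{-1/2}\big)\,Q_s^{1/2}.$$
7. Extend $Q_T$ by zero to $\mathbb R^d$. Return $(D,V)$ with $VD^2V^T=Q_T/C^2$, where $C=e^{2\varepsilon_0(1-1/y)}d^{1/2-1/y}n^{1/y-1/z}$.

---

**Theorem 7.** Let $2<z\le\infty$ and $\varepsilon,\delta\in(0,1)$. Algorithm 1 stores $d^2\operatorname{poly}(\varepsilon^{-1}\log(nd/\delta))$ bits. For every input and merge tree, with probability at least $1-\delta$ it returns an $f$-SVD for the $\ell_z$ loss with distortion at most
$$(1+\varepsilon)\,d^{1/2-1/z}\quad\text{if }z\le4,\qquad\qquad(1+\varepsilon)\,d^{1/4}n^{1/4-1/z}\quad\text{if }z>4 .$$

No shared randomness is needed. The decoder, which we analyze in exact arithmetic, performs $O(rT)$ products and eigendecompositions of $d\times d$ matrices.

### 5.3 The lower bound

**Theorem 8.** Let $2\le z\le\infty$, $L=\lceil\log_2n\rceil$, $d\ge256L^2$ and $b\ge d^2$. Every $b$-bit mergeable summary for the $\ell_z$ loss has distortion
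$$\alpha\ge\frac15\left(\frac{\sqrt d}{9L\,N^{1/z}}\right)^{\lfloor\log_Nn\rfloor},$$
where

(i) $N=32L^2b$ if the summary is randomized, and

(ii) $N=\lceil128Lb/d\rceil$ if it is deterministic.

The proof never uses that the decoded estimate of $G_z$ is a Euclidean norm. It therefore applies to every mergeable sketch of the loss.

## 6 Applications

Table 1 gives the answer to the question of Section 1.1.

**Table 1: Optimal distortion for the $\ell_z$ loss with $\tilde O(d^2)$ bits.** Powers of $d$ are up to constant factors. Powers of $n$ are for the regime of Corollary 9. The first row follows from known coresets.

| Exponent | Offline | Randomized merging | Deterministic merging |
|---|---|---|---|
| $1\le z\le2$ | $d^{1/z-1/2}$ | $d^{1/z-1/2}$ | $d^{1/z-1/2}$ |
| $2<z\le4$ | $d^{1/2-1/z}$ | $d^{1/2-1/z}$ | $n^{1/2-1/z\pm o(1)}$ |
| $4<z\le\infty$ | $d^{1/2-1/z}$ | $n^{1/4-1/z\pm o(1)}$ | $n^{1/2-1/z\pm o(1)}$ |

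**Corollary 9 (Size versus distortion).** Fix $2<z\le\infty$ and $k\ge2$. Let $d\to\infty$ with $d^{\omega(1)}\le n\le2^{d^{o(1)}}$. A mergeable summary of $d^{k+o(1)}$ bits for the $\ell_z$ loss has distortion at least
$$n^{\frac1{2k}-\frac1z-o(1)}\ \text{ if randomized},\qquad n^{\frac1{2k-2}-\frac1z-o(1)}\ \text{ if deterministic}.$$
The first exponent is attained whenever $k$ is an even integer and $z\ge2k$. The second is attained for $k=2$.

The $f$-SVD was introduced in order to bound sensitivities. Once the root announces $(D,V)$, every machine can bound those of its own points.

**Corollary 10 (Sensitivities).** Let $2<z\le4$, and let $U(p)=(VD)^+p$, where $+$ denotes the pseudoinverse. With probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$\sup_{x:\,G_z(x)>0}\frac{|p^Tx|^z}{G_z(x)^z}\le\|U(p)\|^z\quad\text{for all }p\in P,\qquad\sum_{p\in P}\|U(p)\|^z\le(1+\varepsilon)^zd^{z/2}.$$

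**Corollary 11 (Near-convex losses).** Every near-convex loss with $2<z\le4$ has a randomized mergeable summary of $\tilde O(d^2)$ real numbers with distortion $2d^{1-1/z}$. Only Init accesses the loss, and central symmetry is required only of the whole input.

## 7 Conclusions and open problems

For the $\ell_z$ loss, the $f$-SVD can be merged in near-quadratic space exactly up to $z=4$, and without randomness exactly up to $z=2$. Beyond these thresholds we determined the optimal power of $n$.

Three questions remain. We matched the randomized bound of Corollary 9 only for even $k$. We do not know whether the additional factor $\sqrt d$ in Corollary 11 is needed. Finally, Theorem 8 requires $\log n=O(\sqrt d)$, so it leaves open the case of fixed dimension and very large inputs.

## A Proofs for the summary construction

### A.1 Proof of Lemma 5

Put $\beta=y/4$. Differentiating the Laplace transform gives $\mathbb E[S'e^{-uS'}]=\beta u^{\beta-1}e^{-u^\beta}$. For real $\rho>0$, the symmetry of $\xi$ then gives
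$$\mathbb E\frac1{1+\mathrm i\xi\rho}=\mathbb E\frac{S'}{S'+\rho^2S}=\int_0^\infty\beta u^{\beta-1}e^{-u^\beta}e^{-(u\rho^2)^\beta}\,du=\frac1{1+\rho^{y/2}}.$$
Both sides are analytic on $\operatorname{Re}\rho>0$. On the left this holds because $|1+\mathrm i\xi\rho|\ge\operatorname{Re}\rho/|\rho|$, and on the right because $y/2<2$. So the identity holds on the whole half-plane.

Taking $\rho=1/s$ gives $\mathbb E\phi(\xi/s)=1/(1+s^{y/2})$. Since $\phi(\xi/s)\ge1/2$ when $|\xi|>s$, the tail bound follows. ∎

In particular $\mathbb E|\xi|<\infty$, because $y>2$.

### A.2 Proof of Lemma 6

We may discard zero vectors. Let $R=(I+\mathrm iM)^{-1}$, let $R_l$ be the same matrix with the $l$th term of $M$ omitted, and put $\rho_l=a_l^TR_la_l$. Diagonalization shows that
$$\|R\|\le1,\qquad\|I-R\|\le1,\qquad\operatorname{Re}(I-R)=(I-R)^*(I-R)=\phi(M).\tag{1}$$
The corresponding facts hold for $R_l$. In particular, $\operatorname{Re}\rho_l>0$ and $|\rho_l|\le\|a_l\|^2$.

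**An exact identity.** The Sherman–Morrison formula gives $a_l^TR=a_l^TR_l/(1+\mathrm i\xi_l\rho_l)$. Let $\mathbb E_l$ denote expectation over $\xi_l$ alone. By Lemma 5,
$$\mathbb E_l\frac{\mathrm i\xi_l}{1+\mathrm i\xi_l\rho_l}=\frac1{\rho_l}\Big(1-\frac1{1+\rho_l^{\gamma+1}}\Big)=\rho_l^\gamma\,\mathbb E_l\frac1{1+\mathrm i\xi_l\rho_l}.$$
Hence $\mathbb E_l[\mathrm i\xi_la_l^TR]=\mathbb E_l[\rho_l^\gamma a_l^TR]$. Since $I-R=\mathrm iMR$, summing over $l$ gives
$$\mathbb E[I-R]=\mathbb E[\tilde AR],\qquad\text{where }\tilde A=\sum_l\rho_l^\gamma a_la_l^T.\tag{2}$$

**A first bound.** For complex vectors $v,v'$, the Cauchy–Schwarz inequality gives
$$|v^*\tilde Av'|\le\sum_l\|a_l\|^{2\gamma}|a_l^Tv|\,|a_l^Tv'|\le\|A\|\,\|v\|\,\|v'\|.$$
Thus $\|\tilde A\|\le\|A\|$. By (1) and (2), every real unit vector $x$ satisfies
$$\mathbb E\|(I-R)x\|^2=x^T\mathbb E\phi(M)x=\operatorname{Re}\mathbb E[x^T\tilde ARx]\le\|A\|.\tag{3}$$
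Omitting a vector only decreases $A$. So we also have $\mathbb E\|(I-R_l)x\|^2\le\|A\|$.

**The error.** By (3),
$$x^T(\mathbb E\phi(M)-A)x=\operatorname{Re}\mathbb E[x^T\tilde A(R-I)x]+\operatorname{Re}\mathbb E[x^T(\tilde A-A)x].$$
The first term has absolute value at most $\|A\|\cdot\mathbb E\|(I-R)x\|\le\|A\|^{3/2}$.

For the second term, the power series of $1-(1-u)^\gamma$ has no constant term and has nonnegative coefficients summing to $1$. Hence $|1-(1-u)^\gamma|\le|u|$ for complex $|u|\le1$. Apply this with $u=\hat a_l^T(I-R_l)\hat a_l$, where $\hat a_l=a_l/\|a_l\|$. We obtain
$$\mathbb E\big|\rho_l^\gamma-\|a_l\|^{2\gamma}\big|\le\|a_l\|^{2\gamma}\,\mathbb E\|(I-R_l)\hat a_l\|\le\|a_l\|^{2\gamma}\|A\|^{1/2}.$$
Multiplying by $(a_l^Tx)^2$ and summing bounds the second term in absolute value by $\|A\|^{3/2}$. ∎

### A.3 Proof of Theorem 7

**Size.** We have $1-\gamma\ge\varepsilon_0/(2\ln n)$, so $rT\le\operatorname{poly}(\varepsilon^{-1}\log(nd/\delta))$. The entries of $\Sigma$ and of $M_{s,j}/\mu$ are integers with $O(\log(nd/(\varepsilon\delta)))$ bits. This gives the size bound.

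The summary at the root does not depend on the tree. All points lie in the range of $\Sigma$, so we work in that subspace and assume $\Sigma\succ0$. Its dimension is at most $d$, which is all that we use. By Lemma 5, the probability that Line 2 discards some large multiplier is at most $\delta/2$.

**Approximate fixed points.** The following two bounds are the usual ones for the Lewis ellipsoid. If $\Psi(Q)\preceq e^\kappa Q$, then $(p^Tx)^2\le(p^TQ^{-1}p)\|x\|_Q^2$ gives
$$G_y(x)^y\le\|x\|_Q^{2\gamma}\,x^T\Psi(Q)x\le e^\kappa\|x\|_Q^y.\tag{4}$$
If $\partial(Q,\Psi(Q))\le\kappa$, then also
$$\sum_p(p^TQ^{-1}p)^{y/2}=\operatorname{tr}(Q^{-1}\Psi(Q))\le e^\kappa d,\tag{5}$$
and Hölder's inequality gives
$$\|x\|_Q^2\le e^\kappa x^T\Psi(Q)x\le e^\kappa(e^\kappa d)^{1-2/y}G_y(x)^2.\tag{6}$$

**One step.** Put $\Psi_s(Q)=\Psi(Q)+\lambda_s\Sigma$. Condition on the batches before $s$, which determine $Q=Q_s$, and suppose $\Psi(Q)\preceq2Q$. We claim that, outside an event of probability $\delta/(2T)$ and provided no multiplier is discarded,
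$$-\eta Q_s\preceq Q_{s+1}-\Psi_s(Q_s)\preceq\eta Q_s.\tag{7}$$

Apply Lemma 6 to the vectors $t^{1/y}Q^{-1/2}p$. For these vectors $A=tQ^{-1/2}\Psi(Q)Q^{-1/2}$, so $\|A\|\le2t$. Before rounding, the argument of $\phi$ in Line 6 has the law of $M$. After conjugation by $Q^{-1/2}$, the difference in (7) is a sum of three errors.

- The bias has norm at most $2(2t)^{3/2}/t\le6\sqrt t=\eta/3$.
- Since $0\preceq\phi(M)\preceq I$, Theorem 3 bounds the sampling error by $\eta/3$, except with probability $2de^{-rt^2\eta^2/72}\le\delta/(2T)$.
- Rounding changes each $M_{s,j}$ by a matrix between $-\mu\Sigma$ and $\mu\Sigma$. By (4), $(p^Tx)^2\le2\|x\|_Q^2$ for every $p$, so $\Sigma\preceq2nQ$. By (1) and the resolvent identity, $\|\phi(M)-\phi(M')\|\le\|M-M'\|$. The rounding error therefore has norm at most $2n\mu/t=\eta/3$.

This proves the claim.

**The invariant.** We show by induction that, outside the failure events above,
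$$\partial(Q_s,\Psi_s(Q_s))\le\varepsilon_0.\tag{8}$$
Since $p^T\Sigma^{-1}p\le1$ and $\lambda_0\ge1$, we have $\Psi(Q_0)\preceq\Sigma=\varepsilon_0Q_0$. This gives (8) for $s=0$.

Assume (8) for $s$. Then $\Psi(Q_s)\preceq2Q_s$, so (7) applies and yields
$$\partial(Q_{s+1},\Psi_s(Q_s))\le-\ln(1-\eta e^{\varepsilon_0})\le2\eta .$$
As in [4], changing $Q$ by a factor $e^{\pm\kappa}$ changes each coefficient $(p^TQ^{-1}p)^\gamma$ by a factor at most $e^{\pm\gamma\kappa}$. So $\Psi_s$ is $\gamma$-Lipschitz for $\partial$. Moreover, $\partial(\Psi_s(Q),\Psi_{s+1}(Q))\le\eta$ for every $Q$. The triangle inequality gives
$$\partial(Q_{s+1},\Psi_{s+1}(Q_{s+1}))\le2\eta+\gamma(\varepsilon_0+2\eta)+\eta\le\gamma\varepsilon_0+5\eta=\varepsilon_0 .$$
Thus (8) holds for $s=T$ with probability at least $1-\delta$.

**The output.** We have $\lambda_T\le\varepsilon_0/(4n)$ and, as above, $\Sigma\preceq2nQ_T$. So (8) gives
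$$e^{-2\varepsilon_0}Q_T\preceq(e^{-\varepsilon_0}-\varepsilon_0/2)Q_T\preceq\Psi(Q_T)\preceq e^{\varepsilon_0}Q_T .$$
Apply (4) and (6) with $\kappa=2\varepsilon_0$, together with $G_z\le G_y\le n^{1/y-1/z}G_z$. We obtain
$$\frac{\|x\|_{Q_T}}C\le G_z(x)\le e^{2\varepsilon_0}d^{1/2-1/y}n^{1/y-1/z}\cdot\frac{\|x\|_{Q_T}}C .$$
The choice of $y$ ensures $y\le\min\{z,4\}$ and $n^{1/y-1/z}\le e^{\varepsilon_0}n^{\max\{0,\,1/4-1/z\}}$. Since $e^{3\varepsilon_0}\le1+\varepsilon$, the theorem follows. ∎

## B Proof of Theorem 8

### B.1 The instances

Put
$$J=\lfloor\log_Nn\rfloor,\qquad w=\Big\lfloor\frac{d-1}L\Big\rfloor,\qquad\zeta=\frac1{16L}.$$
We may assume $J\ge1$. Then $d\le N\le2^L$ and $J\le L$. Also $w\ge d/(2L)\ge128L$, which implies $e^{-w/64}\le\zeta$.

We use the complete $N$-ary tree of depth $J$. Each internal node merges the summaries of its children along a fixed binary tree. Put $d_j=1+jw$. Level $j\in[J]$ has two parameters:

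- a *secret* $u_j\in\{\pm1\}^w$;
- a *mask* $\Omega_j$ in the box $\mathcal B_j=[K_j]^{d_{j-1}\times w}$, where $K_j=16Ld^2\cdot d^{4(j-1)}$.

Every edge carries a *label* $c\in\{\pm1\}^w$. A node at depth $j$ receives a vector in $\mathbb Z^{d_j}$, as follows. The root receives the vector $(1)$. If a node at depth $j-1$ has vector $v$, then its child along an edge labeled $c$ has vector
$$(Fc,\;c),\qquad\text{where }F=\Omega_j+vu_j^T.\tag{9}$$

By induction, the vectors at depth $j$ have entries of absolute value at most $d^{4j}$, since $w(K_j+d^{4(j-1)})\le17d^3\cdot d^{4(j-1)}$. The $N^J\le n$ leaf vectors, padded with zeros, therefore form an input, because $d^{4J}\le n^4$. The construction has two properties.

**The query cancels the masks.** Define $x_0=(1)$ and $x_j=(x_{j-1},\,-\Omega_j^Tx_{j-1})$. By (9),
$$x_j^T(Fc,c)=(x_{j-1}^Tv)(u_j^Tc).$$
The inner product of $x_J$ with a leaf is thus the product of the numbers $u_j^Tc$ along its path. We call this product the *gain* of the leaf. So $G_z(x_J)$ is the $\ell_z$ norm of the list of gains.

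**The mask hides the secret.** Let $\Omega$ be uniform in $\mathcal B_j$. For every $u\in\{\pm1\}^w$ and every integer vector $v$ with $\|v\|_\infty\le d^{4(j-1)}$, the total variation distance satisfies
$$\operatorname{TV}(\Omega+vu^T,\Omega)\le d^2\cdot d^{4(j-1)}/K_j=\zeta.\tag{10}$$

### B.2 Proof of Claim (i)

Choose all masks and secrets independently and uniformly, and choose a uniform root-to-leaf path. In the distribution $\mathcal H_j$, the first $j$ edges of the path have labels $u_1,\dots,u_j$. All other labels are independent and uniform. Let $Z$ consist of the root summary, the query $x_J$, and all coins of the algorithm.

**Neighboring distributions are close.** We compare the laws of $Z$ under $\mathcal H_{j-1}$ and $\mathcal H_j$. Condition on:

- the coins and the parameters of all levels other than $j$;
- the node $o$ at depth $j-1$ on the path;
- all labels except the labels $c_1,\dots,c_N$ of the edges from $o$ to its children.

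These variables have the same law under both distributions, and are independent of $(\Omega_j,u_j,c_1,\dots,c_N)$. They determine the vector $v$ of $o$.

Let $F=\Omega_j+vu_j^T$. By (9), the summary $s$ at $o$ is a function of $(F,c_1,\dots,c_N)$. Since $(F,u_j)$ determines $\Omega_j$, the variable $Z$ is a function of $(F,u_j,s)$. Both functions are the same under the two distributions. It therefore suffices to compare the two laws of $(F,u_j,s)$.

By (10), replacing $F$ by an independent uniform element of $\mathcal B_j$ changes each law by at most $\zeta$. Make this replacement and fix $F$. Under both distributions, $c_1,\dots,c_N$ are independent and uniform. Under $\mathcal H_{j-1}$, the secret $u_j$ is uniform and independent of them. Under $\mathcal H_j$, it equals $c_i$ for an independent uniform index $i$.

Independence of the labels bounds the mutual informations, in nats, by $\sum_iI(c_i;s)\le b$. By Pinsker's inequality and convexity, the two laws of $(u_j,s)$ are at distance at most
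$$\frac1N\sum_i\sqrt{I(c_i;s)/2}\le\sqrt{\frac b{2N}}=\frac1{8L}.$$
Each step therefore costs at most $2\zeta+1/(8L)=1/(4L)$. Summing over $j$, the laws of $Z$ under $\mathcal H_0$ and $\mathcal H_J$ are at distance at most $1/4$.

**The losses are far apart.** Under $\mathcal H_J$, one leaf has gain $w^J$, so $G_z(x_J)\ge w^J$.

Under $\mathcal H_0$, put $q=\min\{z,L\}\ge2$. Khintchine's inequality gives
$$\mathbb E\,G_q(x_J)^q\le\big(N(qw)^{q/2}\big)^J.$$
We have $G_z\le G_q$, and $N^{1/q}\le2N^{1/z}$ because $N\le2^L$. By Markov's inequality, with probability at least $24/25$,
$$G_z(x_J)\le\theta:=5\big(2N^{1/z}\sqrt{Lw}\big)^J.$$

Suppose $\alpha<w^J/\theta$. The event $\|DV^Tx_J\|>\theta$ is determined by $Z$. It has probability at least $2/3$ under $\mathcal H_J$, and at most $1/3+1/25$ under $\mathcal H_0$. The difference exceeds $1/4$, a contradiction. Using $w\ge d/(2L)$, we conclude that
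$$\alpha\ge\frac{w^J}\theta\ge\frac15\Big(\frac{\sqrt d}{3LN^{1/z}}\Big)^J.\qquad∎$$

### B.3 Proof of Claim (ii)

Here the instance may depend on the algorithm. Note that $N\ge64b/w$, and put $\Lambda=3\sqrt{Lw}$.

**Lemma 12.** Let $\mathcal C\subseteq\{\pm1\}^w$ have density at least $e^{-w/64}$, and let $\pi:\mathcal C^N\to\{0,1\}^b$ be any map. For at least a $1-2\zeta$ fraction of the vectors $u\in\{\pm1\}^w$, there are tuples $c^-,c^+\in\mathcal C^N$ with
$$\pi(c^-)=\pi(c^+),\qquad\max_i|u^Tc_i^-|\le\Lambda,\qquad\max_i|u^Tc_i^+|\ge w/2 .$$

*Proof.* Take a largest fiber of $\pi$, and let $E$ be the set of vectors that occur in its tuples. Then $|E|^N\ge2^{-b}|\mathcal C|^N$, so $E$ has density at least $e^{-w/32}$.

For uniform $u$, let $Y$ be its Hamming distance from $E$. The bounded differences inequality bounds each of the probabilities $\Pr[Y\le\mathbb EY-s]$ and $\Pr[Y\ge\mathbb EY+s]$ by $e^{-2s^2/w}$. Since $\Pr[Y=0]\ge e^{-w/32}$, we get $\mathbb EY\le w/8$. Hence $\Pr[Y>w/4]\le e^{-w/32}\le\zeta$. When $Y\le w/4$, some vector of $E$ has inner product at least $w/2$ with $u$. Let $c^+$ be a tuple in the fiber that contains it.

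Let $c^-$ be any fixed tuple in the fiber. By Hoeffding's inequality, $\max_i|u^Tc_i^-|>\Lambda$ has probability at most $2Ne^{-9L/2}\le\zeta$. ∎

We fix the masks and secrets from the leaves upward. Suppose those of the levels greater than $j$ are fixed. Take a vector $v\in\mathbb Z^{d_j}$ with $\|v\|_\infty\le d^{4j}$ at a node of depth $j$, and a labeling of the subtree below it. Together they determine the summary of that node. They also determine the gains within the subtree, meaning the products over levels $j+1,\dots,J$.

Call $v$ *ambiguous* if the subtree has two labelings with the same summary:

- a *low* labeling, in which all gains have absolute value at most $\Lambda^{J-j}$;
- a *high* labeling, in which some gain has absolute value at least $(w/2)^{J-j}$.

For $j\ge1$, let $\nu_j$ be the law of $(Fc,c)$ for independent uniform $F\in\mathcal B_j$ and $c\in\{\pm1\}^w$. Let $\nu_0$ be the point mass at $(1)$. We choose the parameters so that
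$$\nu_j(\text{ambiguous vectors})\ge1-4(J-j)\zeta.\tag{11}$$
For $j=J$, every vector is ambiguous, since an empty product is $1$.

**The inductive step.** Assume (11) for some $j\ge1$. For $F\in\mathcal B_j$, let $\mathcal C_F$ be the set of labels $c$ for which $(Fc,c)$ is ambiguous. The average density of $\mathcal C_F$ is the left side of (11). So, with probability at least $1-4(J-j)\zeta-\zeta$ over $F$, this density is at least $e^{-w/64}$.

Fix such an $F$. For each $c\in\mathcal C_F$, choose a low and a high labeling for $(Fc,c)$, with common summary $s(c)$. Let $\pi(c_1,\dots,c_N)$ be the result of merging $s(c_1),\dots,s(c_N)$. Call $(F,u)$ *good* if $u$ satisfies the conclusion of Lemma 12 for this map. A uniform pair $(F,u)$ is good with probability at least $1-4(J-j)\zeta-3\zeta$.

If $(\Omega_j+vu_j^T,u_j)$ is good, then $v$ is ambiguous at depth $j-1$. For the low labeling, use $c^-$ and the low labelings of the children. For the high labeling, use $c^+$ and the high labelings of the children. The two summaries are $\pi(c^-)=\pi(c^+)$.

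By (10), each $v$ in the support of $\nu_{j-1}$ is therefore ambiguous with probability at least $1-4(J-j+1)\zeta$ over uniform $(\Omega_j,u_j)$. Averaging over $v\sim\nu_{j-1}$ shows that some choice of $(\Omega_j,u_j)$ gives (11) for $j-1$.

**The root.** Since $4J\zeta<1$, the root vector is ambiguous. We have obtained two inputs with the same summary and the same query $x_J$. One has $G_z(x_J)\le(N^{1/z}\Lambda)^J$, and the other has $G_z(x_J)\ge(w/2)^J$. The decoder's output must serve both, so
$$\alpha\ge\Big(\frac{w}{2\Lambda N^{1/z}}\Big)^J\ge\Big(\frac{\sqrt d}{9LN^{1/z}}\Big)^J.\qquad∎$$

**Remark.** The definition in [18] asks for a bounded level set, that is, an input of full rank. To obtain one, multiply all points by a fixed integer upper bound $d^{O(J^2)}$ on $\|x_J\|_1$, and merge the root with the standard basis. Both proofs then apply with the loss of a factor $2$, using at most $n+d$ points with $O(\log^2n)$-bit coordinates.

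## C Proofs for the applications

### C.1 Proof of Corollary 9

**Lower bounds.** By padding the summary we may assume $b\ge d^2$. We have $L=d^{o(1)}$, so Theorem 8 applies with $N=d^{k'+o(1)}$. Here $k'=k$ in the randomized case and $k'=k-1$ in the deterministic case. The base of the power in Theorem 8 is $N^{1/(2k')-1/z-o(1)}$. Also $n\ge N^{\lfloor\log_Nn\rfloor}\ge n/N=n^{1-o(1)}$. This gives both bounds.

**Upper bounds.** The Gram matrix is a deterministic summary of $O(d^2\log n)$ bits. It has distortion $n^{1/2-1/z}$, because $G_z\le G_2\le n^{1/2-1/z}G_z$.

Now let $k=2m$ and $z\ge2k$. Apply Theorem 7 with exponent $z/m\ge4$ to the points $p^{\otimes m}\in\mathbb Z^{d^m}$. Their longer coordinates cost only a constant factor, so the summary has $d^{k+o(1)}$ bits. Since $(p^{\otimes m})^Tx^{\otimes m}=(p^Tx)^m$, the function $\hat G(x)=\|DV^Tx^{\otimes m}\|^{1/m}$ satisfies
$$\hat G\le G_z\le\beta\hat G,\qquad\beta=2d^{1/4}n^{1/(2k)-1/z}.$$
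The largest seminorm $G'$ below $\beta\hat G$ satisfies $G_z\le G'\le\beta G_z$. Applying John's theorem to $G'/\beta$ gives an $f$-SVD with distortion $\sqrt d\,\beta=n^{1/(2k)-1/z+o(1)}$. We make no claim about the running time of this last step. ∎

### C.2 Proof of Corollary 10

Work on the success event of Appendix A.3. Every $p\in P$ lies in the range of $VD$. Hence
$$|p^Tx|\le\|U(p)\|\,\|DV^Tx\|\le\|U(p)\|\,G_z(x),$$
which is the first claim. Next, $\|U(p)\|^2=C^2p^TQ_T^+p$. Using $y\le z\le4$ and (5) with $\kappa=2\varepsilon_0$, we get
$$\Big(\sum_p\|U(p)\|^z\Big)^{1/z}\le\Big(\sum_p\|U(p)\|^y\Big)^{1/y}\le C\,(e^{2\varepsilon_0}d)^{1/y}\le(1+\varepsilon)\sqrt d.\qquad∎$$

### C.3 Proof of Corollary 11

For each point $p$, define the seminorm
$$\bar g(p,x)=\Big(\frac{g(p,x)^z+g(p,-x)^z}2\Big)^{1/z}.$$
Central symmetry and homogeneity give $G_P(x)=G_P(-x)$, so $\sum_p\bar g(p,x)^z=G_P(x)^z$. By John's theorem, there is a matrix $B_p$ with $\|B_px\|\le\bar g(p,x)\le\sqrt d\|B_px\|$.

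Let $\mathcal S$ be a list of $O(d^2)$ vectors in $\{\pm1\}^d$ whose uniform distribution has four-wise independent uniform coordinates [2]. Comparing with the second and fourth moments shows that, for $2<z\le4$,
$$\|v\|\le\Big(\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}|\sigma^Tv|^z\Big)^{1/z}\le3^{1/4}\|v\|\qquad\text{for all }v\in\mathbb R^d .$$

Init replaces $p$ by the vectors $|\mathcal S|^{-1/z}B_p^T\sigma$ for $\sigma\in\mathcal S$. It adds their summaries from Algorithm 1, run with $\varepsilon=1/2$, $\delta=1/3$, and $n|\mathcal S|$ in place of $n$. The proof of Theorem 7 used integrality only to count bits, so it applies to these real vectors. After rescaling the output, the distortion is at most
$$\tfrac32\cdot3^{1/4}\sqrt d\cdot d^{1/2-1/z}\le2d^{1-1/z}.\qquad∎$$
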